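# On the Amount of Nonconstructivity in the Prediction of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The halving strategy predicts any one of $n$ total programs with at most $\log n$ mistakes. It cannot be executed if some of the programs may be partial. We determine how much nonconstructive help, in the sense of Freivalds and Zeugmann, is needed in this case.

A strategy receives $n$ arbitrary programs for predicates and a help-word depending only on these programs. It has to predict each total one among them, on arguments presented in arbitrary order. For a bound of $\lfloor\log n\rfloor+m<n$ mistakes, where $m\ge0$, the worst-case number of help bits necessary and sufficient is
$$n+m-\log\binom{n+m}{m}\pm O(\log n).$$
If the predictor has to answer on all data, then exactly $2^n-1$ help-words are needed for every mistake bound of at least $\lfloor\log n\rfloor$. In both settings a PA-complete oracle makes help unnecessary, and no other oracle saves a single help-word. As a consequence of the lower bound, in every Kolmogorov numbering a predictor for all total programs of length $\ell$ on arguments in arbitrary order has length $\Omega(2^\ell)$ or makes $\Omega(2^\ell)$ mistakes.

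Keywords: inductive inference, prediction, mistake bounds, nonconstructivity, advice, oracles

## 1. Introduction

One of the oldest theorems of learning theory has a nonconstructive consequence. Bārzdiņš and Freivalds [3] showed that majority voting predicts any one of $n$ total functions with at most $\log n$ mistakes, and Littlestone [20] made this *halving strategy* the starting point of online learning. Now take any $n$ programs. The total ones form a finite class, so there *exists* an algorithm predicting each of them with at most $\log n$ mistakes. But the proof does not provide the algorithm, since it does not say whose votes to wait for. Without further knowledge one can follow any unrefuted program that answers, and this may cost $n-1$ mistakes.

Gaps of this kind can be measured by the length of the advice that closes them (cf. Bārzdiņš [2], Karp and Lipton [17], Freivalds [9]). Freivalds and Zeugmann [10] brought this measure to inductive inference. They considered the total functions among the first $n$ programs of a Gödel numbering. For learning these in the limit, help-words of arbitrarily slowly growing recursive length suffice. For learning minimal programs they gave a logarithmic upper bound, and for learning them finitely a linear one. Jain, Stephan, and Zeugmann [13] treated languages. For sequence prediction with finitely many mistakes, Legg [19] had shown that about $\log n$ bits are necessary and sufficient. These results leave open what it costs to make *few* mistakes.

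The older way to measure the difficulty of a learning problem is to ask for the oracles that solve it. By the theorem of Adleman and Blum [1], exactly the high oracles allow one to learn all recursive functions in the limit (see also [8]). Recent work on computable online learning [6, 12, 16] asks which infinite classes have a computable predictor at all.

In the present paper we determine the trade-off between help and mistakes, and we do so for every oracle. The strategy is given a *pool* of $n$ arbitrary programs for predicates. The help-word may depend on the pool, but not on the target or the data. Let $M=\lfloor\log n\rfloor+m<n$ be the mistake bound, where $m\ge0$. If the oracle is not PA-complete, in particular if there is none, then the worst-case number of help bits is as follows.

| Order of the arguments | The predictor must answer | Help bits |
|---|---|---|
| arbitrary | on data of a total program | $n+m-\log\binom{n+m}{m}\pm O(\log n)$ |
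| natural or arbitrary | on all data | exactly $\log(2^n-1)$ |
| natural | on data of a total program | $\log(n/M)\pm O(1)$, if $M\ge2\log n$ |

If the oracle is PA-complete, then no help is needed in any of these cases.

Thus, for arbitrary order, every mistake bound $o(n)$ costs $n-o(n)$ bits. This is asymptotically as much as a list of the total programs. Even halving the trivial bound costs about $0.12n$ bits. Behind the first line of the table is an exact result: the least number of help-words equals a finite covering number (Theorem 2). We also treat noisy data, randomized predictions, and regret bounds. Finally, we transfer the main bounds, without oracles, to the first $n$ programs of a numbering, which is the setting of [10, 19].

Several ingredients have precedents. Our dimension extends Littlestone's [20] recursion to votes that may never arrive. Kummer and Stephan [18] reduced problems of parallel learning to finite games and classified the oracles that overcome them. The case distinction in Lemma 1 adapts an argument of Jockusch [14]. The counting bound in Lemma 3 goes back to Füredi and Tuza [11]. The random covering in Theorem 4 is standard [7], and Boyar et al. [4] used covering designs for online algorithms whose advice depends on the input sequence.

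## 2. Preliminaries

For unexplained recursion-theoretic notions see Soare [21]. We write $[n]=\{1,\dots,n\}$, and logarithms are to the base 2. By $\mathcal R$ and $\mathcal R_{\{0,1\}}$ we denote the recursive functions and the recursive predicates. A *numbering* is a uniformly partial recursive sequence of functions. A numbering $\varphi$ is a *Gödel numbering* if for every numbering $\psi$ there is a $t\in\mathcal R$ with $\psi_i=\varphi_{t(i)}$ for all $i$. It is a *Kolmogorov numbering* if, in addition, one can achieve $t(i)<c(i+1)$ for a constant $c$ depending on $\psi$.

We fix a Gödel numbering $\eta$ and set $\theta_e(x)=\min\{\eta_e(x),1\}$. A total function $\gamma$ is *diagonally nonrecursive* if $\gamma(c)\ne\eta_c(c)$ whenever $\eta_c(c)$ is defined. An oracle $A$ is *PA-complete* if it computes such a function with values in $\{0,1\}$. We use two facts.

- **(P1)** If $A$ computes a diagonally nonrecursive function with finite range, then $A$ is PA-complete (Jockusch [14]).
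- **(P2)** If $A$ is PA-complete, then it computes a total $\{0,1\}$-valued extension of $(e,x)\mapsto\theta_e(x)$. Indeed, apply $\gamma$ to an index $c$ with $\eta_c(c)=1-\theta_e(x)$.

A *sample* is a finite sequence $\sigma=((x_1,y_1),\dots,(x_t,y_t))$ of arguments with labels. Its prefix of length $j$ is denoted by $\sigma_j$. It is a sample *of* $f$ if $f(x_j)=y_j$ for all $j$. It is *natural* if $x_j=j-1$ for all $j$.

**Definition 1** (cf. [3, 20])**.** A *predictor* is a partial function $P$ mapping a sample and an argument to a number. It *predicts $f$ with at most $M$ mistakes* if, for every sample $\sigma$ of $f$, all values $P(\sigma_{j-1},x_j)$ are defined and at most $M$ of them differ from the respective $y_j$. If this is required only for natural samples, we speak of prediction *in natural order*.

When the targets are predicates, we read every positive prediction as 1. A *pool* is a tuple $e=(e_1,\dots,e_n)$ of programs. We set $T(e)=\{i\in[n]\mid\theta_{e_i}\text{ is total}\}$. A *pattern* is a nonempty subset of $[n]$.

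**Definition 2.** A *strategy with oracle $A$ and $r$ help-words* is an $A$-partial recursive function $S(w,e,\sigma,x)$, where $w\in[r]$. By $N^A(n,M)$ we denote the least $r$ for which some such $S$ has the following property. For every pool $e$ of size $n$ with $T(e)\neq\emptyset$ there is a $w$ such that $S(w,e,\cdot,\cdot)$ predicts $\theta_{e_i}$ with at most $M$ mistakes for all $i\in T(e)$.

We define $N^A_{\rm nat}(n,M)$ in the same way for natural order. We define $N^A_{\rm tot}(n,M)$ for natural order with the additional demand that $S(w,e,\cdot,\cdot)$ be total for the chosen $w$.

The logarithms of these numbers are the *amounts of nonconstructivity* of the three problems. The next definition is purely combinatorial.

**Definition 3.** Let $F$ be a family of patterns and let $V\subseteq[n]$. A *split for $V$* is a pair $(Y_0,Y_1)$ of disjoint, possibly empty sets whose union belongs to $F$ and meets $V$. If there is no split for $V$, we set $\dim_F(V)=-1$. Otherwise,
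$$\dim_F(V)=\max_{(Y_0,Y_1)}\ \min_{b:\ Y_b\cap V\ne\emptyset}\bigl(1+\dim_F(V\setminus Y_b)\bigr),$$
where the maximum is taken over the splits for $V$. The *dimension* of $F$ is $\dim_F([n])$. By $C(n,M)$ we denote the least number of families of dimension at most $M$ that together contain all patterns.

Note that $\dim_F(V)\ge0$ if and only if $V$ meets a member of $F$. Finally, we set
$$\Lambda(n,m)=n+m-\log\binom{n+m}{m}.$$
Direct calculation gives
$$\binom nk\Big/\binom{k+m}{m}=\binom{n+m}{k+m}\Big/\binom{n+m}{m}\le 2^{\Lambda(n,m)},\tag{1}$$
$$\Lambda(n+1,m)\le\Lambda(n,m)+1,\qquad \Lambda(n,m)\le\Lambda(n,m+1)+\log(n+1).\tag{2}$$
If $m<n$ and $k=\lceil(n-m)/2\rceil$, then $\binom{n+m}{k+m}$ is a central binomial coefficient. For this $k$ we therefore have
$$\binom nk\Big/\binom{k+m}{m}\ge \frac{2^{\Lambda(n,m)}}{2n}.\tag{3}$$

## 3. Results

Our lower bounds construct a pool in reaction to the predictions made about it. The programs of the pool have no oracle, so they cannot simulate the strategy. We first show that this does not matter unless the oracle is PA-complete.

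Let $\Sigma$ be a finite set of at least two *moves*. A *scheme* is an algorithm without oracle that enumerates partial predicates $\psi_1,\dots,\psi_n$ in stages. At each stage it may receive one move from outside. At the start, and after each move, it issues a *test*. A test is an oracle program that takes a pool as input and, if it halts, outputs a move.

A run of the scheme, together with a pool $e$, is *faithful* for $A$ if $\theta_{e_i}=\psi_i$ for all $i$ and every move received is the output of the preceding test on input $e$ with oracle $A$. When describing a scheme we omit its reaction to moves that the current test cannot output.

**Lemma 1.** *Let $A$ not be PA-complete. Suppose that for some $L$ every faithful run of a scheme has fewer than $L$ moves. Then there is a faithful run whose last test diverges on its pool.*

*Proof.* Identify $\Sigma$ with $\{0,\dots,q-1\}$ and let $\kappa(c)=\eta_c(c)\bmod q$.

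*Claim.* For every $L$ and every $A$-partial recursive $g\colon\mathbb N^L\times[L]\to\Sigma$ there are $a\in\mathbb N^L$ and $t\le L$ such that

- $\kappa(a_j)$ and $g(a,j)$ are defined and equal for all $j\le t$, and
- if $t<L$, then $\kappa(a_{t+1})$ and $g(a,t+1)$ both diverge.

We use induction on $L$. The case $L=0$ is trivial. For $L\ge1$, call $a'\in\mathbb N^{L-1}$ a *witness for $c$* if $\kappa(a'_j)$ and $g((a',c),j)$ are defined and equal for all $j<L$, and $g((a',c),L)$ is defined. This relation is recursively enumerable in $A$. If $g((a',c),L)=\kappa(c)$ for some $c$ and some witness $a'$ for $c$, we are done with $t=L$. So assume that this never happens.

Suppose that every $c$ with $\kappa(c)$ undefined had a witness. On input $c$, search in parallel for a witness $a'$ and for the convergence of $\kappa(c)$. If a witness is found first, output $g((a',c),L)$. Otherwise output an element of $\Sigma\setminus\{\kappa(c)\}$. This is an $A$-recursive diagonally nonrecursive function with finite range, contradicting (P1).

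Hence there is a $c$ without a witness such that $\kappa(c)$ diverges. Apply the induction hypothesis to $(a',j)\mapsto g((a',c),j)$, obtaining $a'$ and $t\le L-1$. Let $a=(a',c)$. If $t<L-1$, there is nothing more to show. If $t=L-1$, then $g(a,L)$ diverges because $a'$ is not a witness. The claim follows.

Now, for $a\in\mathbb N^L$, consider the run in which $\kappa(a_1),\dots,\kappa(a_L)$ are computed one after the other, one step per stage, and each value is passed to the scheme when it is found. By the s-m-n theorem, a pool $e(a)$ for the predicates of this run is computable from $a$. Let $g(a,j)$ wait until the run issues its $j$th test, and then execute this test on $e(a)$ with oracle $A$. Take $a$ and $t$ from the claim. The run for $a$ is faithful and has exactly $t$ moves. Thus $t<L$, and its last test diverges. ∎

If there is no oracle and the tests ignore their input, then such a run is obtained effectively by just executing the tests.

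We can now show that the number of help-words is a finite combinatorial quantity.

**Theorem 2.** *Let $A$ not be PA-complete, and let $M\ge\lfloor\log n\rfloor$. Then $N^A(n,M)=C(n,M)$.*

*Proof.* For the upper bound, fix an optimal cover. The help-word names a family $F$ of the cover with $T(e)\in F$. The predictor maintains a set $V$, initially $[n]$, which it recovers from the sample by replaying the earlier rounds.

On argument $x$ it runs all programs of the pool until, for some $Y\in F$ meeting $V$, all programs in $Y$ have halted. Let $Y_b$ consist of those with value $b$. The predictor outputs a $b$ with $Y_b\cap V\ne\emptyset$ that minimizes $\dim_F(V\setminus Y_b)$. If this is a mistake, it replaces $V$ by $V\setminus Y_b$.

The target $i\in T(e)$ is never removed. So $T(e)$ always qualifies as $Y$, the search ends, and $\dim_F(V)\ge0$ throughout. Each mistake lowers $\dim_F(V)$ by at least one. Hence there are at most $M$ mistakes.

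For the lower bound, let $S$ have $r<C(n,M)$ help-words. We describe a scheme with moves in $[r]\times\{0,1\}$. It maintains one *attack* for each pair $(w,F)$, where $w\in[r]$ and $F$ has dimension greater than $M$. The state of an attack consists of a sample $\sigma$, initially empty, and a set $V$, initially $[n]$. The attack is *finished* if $|\sigma|=M+1$. We keep the following invariants.

- (A) For all $i\in V$, $\sigma$ is a sample of $\psi_i$.
- (B) $\dim_F(V)\ge M+1-|\sigma|\ge0$.

By (B), there is a split $(Y_0,Y_1)$ attaining the maximum in Definition 3. Take the first one. We say that the attack *requests* the pattern $Y_0\cup Y_1$. This pattern lies in $F$ and meets $V$.

The main observation is that, at any time, *there is a pattern $T$ such that every $w$ has an attack $(w,F_w)$ requesting $T$.* Otherwise, colour each pattern by a word none of whose attacks requests it. Since $r<C(n,M)$, the class $F$ of some colour $w$ has dimension greater than $M$. But the attack $(w,F)$ requests a member of $F$, a contradiction.

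At the start and after each move, the scheme chooses such a $T$ and such attacks $(w,F_w)$. For each of these that is unfinished, it takes a separate argument $x_w$ on which no $\psi_i$ is defined yet. It sets $\psi_i(x_w)=b$ for $i\in Y_b$, where $(Y_0,Y_1)$ is the split of that attack. The test dovetails the computations $S(w,e,\sigma,x_w)$ of these unfinished attacks. If the one for $w$ halts first, with prediction $b$, it outputs $(w,b)$. At every stage without a move, the scheme defines each $\psi_i$ with $i\in T$ to be 0 on the least argument where it is still undefined.

On receiving $(w,b)$, the scheme sets $\psi_i(x_w)=1-b$ for all $i\notin T$. In the attack $(w,F_w)$ it appends $(x_w,1-b)$ to $\sigma$ and replaces $V$ by $V\setminus Y_b$. All other attacks keep their states. Invariant (A) is preserved, since every $\psi_i$ with $i\notin Y_b$ has value $1-b$ at $x_w$. Invariant (B) is preserved, since either $V$ is unchanged or, by the choice of the split, $\dim_F(V)$ drops by at most one.

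There are finitely many attacks, and each takes at most $M+1$ moves. So Lemma 1 gives a faithful run, with pool $e$, whose last test diverges. Let $T$ be the last pattern chosen. The predicates $\psi_i$ with $i\in T$ are total and the others are finite. Thus $T(e)=T$.

Let $w$ be any help-word, let $(\sigma,V)$ be the state of $(w,F_w)$, and choose $i\in T\cap V$. By (A), $\sigma$ is a sample of the total predicate $\theta_{e_i}$. If the attack is finished, then all $M+1$ predictions along $\sigma$ are wrong. If it is not, then $S(w,e,\sigma,x_w)$ diverges. So no help-word works for $e$. ∎

In order to evaluate $C(n,M)$, we need to know how large a family of small dimension can be. A *chain of length $h$* in $F$ is a sequence $T_1,\dots,T_h\in F$ such that $T_j\not\subseteq T_1\cup\dots\cup T_{j-1}$ for $j=2,\dots,h$.

**Lemma 3.**

1. *A family of $k$-element sets without a chain of length $m+2$ has at most $\binom{k+m}{m}$ members.*
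2. *A family of patterns with a chain $T_1,\dots,T_h$ has dimension at least $\lfloor\log|T_1|\rfloor+h-1$.*

*Proof.* We show Assertion 1 by induction on $k+m$. If $k=0$ or $m=0$, there is at most one member. Otherwise, choose an element $i$ of some member. Deleting $i$ from the members that contain it gives a family of $(k-1)$-element sets without a chain of length $m+2$. The members not containing $i$ have no chain of length $m+1$, since a member containing $i$ would prolong it. So there are at most $\binom{k-1+m}{m}+\binom{k+m-1}{m-1}=\binom{k+m}{m}$ members.

For Assertion 2, call the family $F$ and choose $i_j\in T_j\setminus(T_1\cup\dots\cup T_{j-1})$ for $j\ge2$. Suppose that $1\le j\le h$ and that $V$ meets $T_j$ and contains $i_{j+1},\dots,i_h$. Then $\dim_F(V)\ge h-j$, by downward induction on $j$ using the split $(T_j,\emptyset)$.

Next, suppose that $V$ contains $i_2,\dots,i_h$ and at least $2^t$ elements of $T_1$. We claim that $\dim_F(V)\ge t+h-1$. The case $t=0$ has just been shown. For $t\ge1$, split $T_1$ so that both parts contain at least $2^{t-1}$ elements of $V$, and use induction. Taking $V=[n]$ completes the proof. ∎

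This leads to our main theorem.

**Theorem 4.** *Let $A$ not be PA-complete, let $n\ge2$, let $\lfloor\log n\rfloor\le M<n$, and set $m=M-\lfloor\log n\rfloor$. Then*
$$\Lambda(n,m)-3\log n-1\ \le\ \log N^A(n,M)\ \le\ \Lambda(n,m)+2\log n+1.$$
*The upper bound needs no oracle and also holds for programs with arbitrary values.*

*Proof.* For the lower bound, let $k=\lceil(n-m)/2\rceil$ and $\delta=\lfloor\log n\rfloor-\lfloor\log k\rfloor$. In a family of dimension at most $M$, the $k$-element patterns have no chain of length $m+\delta+2$, by Assertion 2 of Lemma 3. By Assertion 1, their number is at most
$$\binom{k+m+\delta}{m+\delta}=\binom{k+m}{m}\prod_{j=1}^{\delta}\Bigl(1+\frac{k}{m+j}\Bigr).$$
If $m\le n/2$, then $k\ge n/4$, so $\delta\le2$ and the product is at most $(k+1)^2\le n^2$. If $m>n/2$, then each factor is at most 2, and the product is at most $2^\delta\le n$. All $\binom nk$ patterns of size $k$ have to be covered. Hence (3) gives $C(n,M)\ge2^{\Lambda(n,m)}/(2n^3)$, and Theorem 2 applies.

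For the upper bound, the help-word names $k=|T(e)|$ and a set $U$ with $T(e)\subseteq U\subseteq[n]$ and $|U|\le k+m$. We first count the sets needed. Let $Q=2^{\Lambda(n,m)}\ge1$. If $k+m\ge n$, then $U=[n]$ suffices. Otherwise, by (1), a random set of size $k+m$ contains a given $k$-element set with probability at least $1/Q$. The probability that $\lceil nQ\rceil$ independent choices all fail to contain it is less than $2^{-n}$. So some $\lceil nQ\rceil$ sets serve all patterns of size $k$. In total, $2n^2Q$ help-words suffice.

The predictor starts with $V=U$. On argument $x$ it waits until all programs in some $k$-element set $Y\subseteq U$ meeting $V$ have halted. It predicts a most frequent value among the programs in $Y\cap V$. After a mistake it removes from $V$ the members of $Y$ that disagree with the label. The target stays in $V$, so $T(e)$ qualifies as $Y$ and the waiting ends.

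Every mistake removes at least half of the nonempty set $Y\cap V$, and $|Y\cap V|\ge|V|-m$. So each mistake at least halves $|V|-m$ as long as this number is positive. Initially it is at most $k$. After $\lfloor\log k\rfloor$ mistakes we thus have $|V|\le m+1$, and at most $m$ further mistakes are possible. ∎

For $M=\lfloor\rho n\rfloor$ with $0<\rho<1$, the amount of nonconstructivity per program therefore tends to
$$(1+\rho)\Bigl(1-H\Bigl(\frac{\rho}{1+\rho}\Bigr)\Bigr),\tag{4}$$
where $H$ is the binary entropy function. This curve falls from 1 to 0 as $\rho$ goes from 0 to 1.

Next, we ask whether the trade-off persists under noise and randomization. *Noise $z$* means that the predictor has to succeed on all binary-labelled samples that disagree with the target in at most $z$ places. Mistakes are counted against the labels presented. A *forecaster* outputs a rational number $p\in[0,1]$ and suffers the loss $|p-y|$ on label $y$. This is the probability of a mistake when 1 is predicted with probability $p$.

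**Theorem 5.** *Let $A,n,M,m$ be as in Theorem 4, let $z\ge0$, and set $B=(z+1)(M+1)-1$. Under noise $z$, at most $B$ mistakes can be achieved with $\Lambda(n,m)+2\log n+1$ help bits. At least $\Lambda(n,M)-\log n-1$ help bits are necessary, even for forecasters with oracle $A$ and total loss at most $B$.*

By (2), the two bounds differ by $O(\log^2n)$.

*Proof.* For the upper bound, use the help-words $(k,U)$ from Theorem 4. Give each $i\in U$ a counter, initially 0, and let $V_c$ be the set of indices with counter at most $c$. Wait until all programs in some $k$-element set $Y\subseteq U$ meeting $V_z$ have halted. The *level* of the round is the least $c$ such that $Y$ meets $V_c$. Predict by majority in $Y\cap V_c$. After a mistake, increment the counters of the wrong members of $Y\cap V_c$.

The target stays in $V_z$, so the waiting ends. The sets $V_c$ only shrink, and a mistake at level $c$ removes at least half of $Y\cap V_c$ from $V_c$. As in Theorem 4, $V_c$ is empty after at most $M+1$ mistakes at level $c$. Since $V_z$ never becomes empty, there are at most $B$ mistakes.

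For the lower bound, let $k=\lceil(n-M)/2\rceil$. By (3), it suffices to defeat $r<\binom nk/\binom{k+M}{M}$ help-words. We use the scheme of Theorem 2 with different attacks. There is an attack $(w,F)$ for every $w$ and every family $F$ having a chain $T_1,\dots,T_{M+2}$, and we fix one such chain. By Lemma 3, every colouring of the patterns with $r$ colours has a class of this kind. So a commonly requested pattern exists as before.

The attack passes through phases $j=1,2,\dots$. In phase $j$ it requests $T_j$ with the split $(T_j,\emptyset)$. The test reports $b=1$ if the forecast is at least $1/(B+1)$, and $b=0$ otherwise. As before, the label is $1-b$, and all programs outside $T_j$ receive this label as their value. A phase ends after $z+1$ moves with $b=0$. The attack is finished when it reaches phase $M+2$, or when it has had $B(B+1)+1$ moves with $b=1$. A finished attack keeps requesting the pattern of its current phase.

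A move with $b=0$ causes a loss greater than $B/(B+1)$, and a move with $b=1$ causes a loss of at least $1/(B+1)$. So a finished attack has caused a loss greater than $B$. Moreover, in phase $j$ any $i\in T_j\setminus(T_1\cup\dots\cup T_{j-1})$ disagrees with the sample of the attack at most $z$ times. Hence, in the run given by Lemma 1, every help-word diverges or exceeds the loss bound on an admissible sample. ∎

So far, a predictor was allowed to diverge on data that fit no total program. The classical model of prediction demands a total predictor. Then there is no trade-off at all.

**Theorem 6.** *Let $A$ not be PA-complete. Then $N^A_{\rm tot}(n,M)=2^n-1$ for every $M\ge\lfloor\log n\rfloor$. The upper bound also holds for arbitrary order.*

*Proof.* If the help-word names $T(e)$, we can use the halving strategy on the total programs, predicting 0 when none of them is consistent with the data.

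Now let $S$ have $r<2^n-1$ help-words. We describe a scheme in which each $\psi_i$ is, at every stage, a finite binary string. For each $w$ it keeps a set $D_w$, initially empty, of programs on which $w$ has been defeated.

At the start and after each move, it chooses a pattern $T$ different from all $r$ sets $[n]\setminus D_w$. For each $w$ with $T\cap D_w=\emptyset$ it can then choose $i_w\notin T\cup D_w$. The test runs the following computation in parallel for all these $w$. Start with the natural sample listing $\psi_{i_w}$. Then, $M+1$ times, compute the prediction of $S(w,e,\cdot,\cdot)$ for the next argument and append the opposite label. If the computation for $w$ ends first, having appended the string $u$, the test outputs $(w,u)$.

On receiving $(w,u)$, the scheme appends $u$ to $\psi_{i_w}$ and puts $i_w$ into $D_w$. At every stage without a move it appends 0 to all $\psi_i$ with $i\in T$.

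There are at most $rn$ moves, so Lemma 1 applies. In the resulting run, $T(e)$ is the last pattern $T$. If $T$ meets $D_w$, then $w$ makes $M+1$ mistakes on a total predicate of the pool. Otherwise, the computation for $w$ in the last test diverges, and $S(w,e,\cdot,\cdot)$ is not total. ∎

The same obstacle arises in prediction with expert advice. Here the labels are arbitrary bits, and the *regret* of a forecaster is its loss minus the loss of the best total program in the pool. On samples of length $t$, the constant forecast $1/2$ has regret at most $t/2$. If $T(e)$ is known, regret $O(\sqrt{t\log n})$ is possible [5].

**Corollary 7.** *Let $A$ not be PA-complete, and let $t\ge1$. To obtain, for every pool of size $n$ containing a total program, regret less than $t/2$ on all binary-labelled samples of length $t$, a strategy with oracle $A$ needs at least $2^n-1$ help-words.*

*Proof.* Use the preceding scheme with $M=t-1$. Let the test start from the empty sample, present the next $t$ arguments on which $\psi_{i_w}$ is undefined, and always choose a label that causes a loss of at least $1/2$. After the move, $\psi_{i_w}$ has loss 0 on this sample. ∎

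On the other hand, if the order is natural and the predictor may be partial, then logarithmic help suffices. The upper bound uses counting in the manner of Theorem 5 in [10].

**Theorem 8.** *Let $A$ not be PA-complete, and let $M=\lfloor\log n\rfloor+m$ with $m\ge0$. Then*
$$\frac{n}{M+2}<N^A_{\rm nat}(n,M)\le\Bigl\lceil\frac{n}{m+1}\Bigr\rceil.$$

*Proof.* The binary strings that are initial segments of some $\theta_{e_i}$ form a recursively enumerable tree $G$. It is a union of $n$ paths, so the number $s$ of its branching nodes is less than $n$. The help-word names $q=\lfloor s/(m+1)\rfloor$, which has at most $\lceil n/(m+1)\rceil$ possible values.

The predictor enumerates $G$ until it has a finite subtree $G_0$ with at least $q(m+1)$ branching nodes. At a branching node of $G_0$ it predicts a child with the largest number of leaves of $G_0$ above it. At any other node it waits for a child to appear in $G$ and predicts it. A mistake of the first kind at least halves the number of leaves above the current node, so there are at most $\lfloor\log n\rfloor$ of them. A mistake of the second kind occurs at a node that branches in $G$ but not in $G_0$. There are at most $m$ such nodes.

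For the lower bound, let $r(M+2)\le n$. Give each $w\in[r]$ its own programs $\psi_{w,0},\dots,\psi_{w,M+1}$ and a string $\tau_w$, initially empty. While $|\tau_w|=j$, the scheme keeps enumerating $\psi_{w,j}$ as $\tau_w000\cdots$. The test searches for a $w$ with $|\tau_w|\le M$ that makes a prediction $b$ for the next argument after the natural sample $\tau_w$. On the move $(w,b)$, the scheme appends $1-b$ to $\tau_w$. In the run given by Lemma 1, every $w$ diverges or makes $M+1$ mistakes on the total predicate $\tau_w000\cdots$. ∎

The assumption on the oracle is the right one.

**Theorem 9.** *If $A$ is PA-complete and $M\ge\lfloor\log n\rfloor$, then $N^A(n,M)=N^A_{\rm tot}(n,M)=N^A_{\rm nat}(n,M)=1$.*

*Proof.* Apply the halving strategy to the total extensions provided by (P2), predicting 0 when none of them is consistent with the data. ∎

Finally, we return to the first $n$ programs of a numbering $\varphi$. Now there is no oracle, and one partial recursive strategy $S(w,\sigma,x)$ has to serve all $n$. The help-word $w$ is a binary string. Let $d_S(n,M)$ be the least length of a $w$ such that $S(w,\cdot,\cdot)$ predicts every $f\in\mathcal R\cap\{\varphi_0,\dots,\varphi_{n-1}\}$ with at most $M$ mistakes. If there is no such $w$, let $d_S(n,M)=\infty$.

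**Theorem 10.**

1. *For every numbering $\varphi$ there is an $S$ such that $d_S(n,M)\le\Lambda(n,M-\lfloor\log n\rfloor)+O(\log n)$ whenever $n\ge2$ and $\lfloor\log n\rfloor\le M<n$.*
2. *There is a Gödel numbering $\varphi$ with the following property. For every $S$ and every $M\in\mathcal R$ with $\lfloor\log n\rfloor\le M(n)<n$ for $n\ge2$, we have $d_S(n,M(n))\ge\Lambda(n,M(n)-\lfloor\log n\rfloor)-O(\log n)$ for infinitely many $n$.*
3. *For every Kolmogorov numbering $\varphi$ there is a $c$ such that, for every $S$, we have $d_S(n,\lfloor n/c\rfloor)>n/c$ for almost all $n$.*
4. *For every Kolmogorov numbering $\varphi$ and every $M\in\mathcal R$ there is a $c$ such that the following holds for every $S$ and almost all $n$. If $S(w,\cdot,\cdot)$ is total and predicts every $f\in\mathcal R_{\{0,1\}}\cap\{\varphi_0,\dots,\varphi_{n-1}\}$ in natural order with at most $M(n)$ mistakes, then $|w|>n/c$.*

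*Proof.* For Assertion 1, add $n$ and $M$ to the help-word of Theorem 4. A suitable list of sets $U$ can be found from $n$ and $M$ by exhaustive search.

For the lower bounds, let $S_0,S_1,\dots$ be an effective list of all strategies, and set $S^*(1^p0w,\sigma,x)=S_p(w,\sigma,x)$. It suffices to treat $S^*$, since passing to it lengthens help-words by a constant.

The strategy $S^*$ receives neither a pool nor an oracle. By the remark after Lemma 1, the scheme of Theorem 2 therefore yields, effectively in $q$ and $M\ge\lfloor\log q\rfloor$, a *$(q,M)$-block*. This is a list of $q$ partial predicates such that each of the first $C(q,M)-1$ binary words, in length-lexicographic order, fails to predict some total member of the list with at most $M$ mistakes. So every successful word has length at least $\lfloor\log C(q,M)\rfloor$.

For Assertion 2, let $n_0=2$ and $n_{t+1}=2^{n_t+1}$. Set $\varphi_{n_t}=\eta_t$, which makes $\varphi$ a Gödel numbering. Let $t$ encode the pair $(p,j)$, and let $n=n_{t+1}$. There are $q=n-\log n$ indices strictly between $n_t$ and $n$. If $\eta_p(n)$ converges to a value $M$ with $\log n\le M<q$, put a $(q,M)$-block on these indices. All other programs are nowhere defined.

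Now let $p$ be an index of the given mistake bound, consider any of the infinitely many $n$ belonging to $p$, and set $m=M(n)-\log n$. If $M(n)<q$, then Theorems 2 and 4 together with (2) give
$$d_{S^*}(n,M(n))\ge\Lambda(q,m+1)-O(\log n)\ge\Lambda(n,m)-O(\log n).$$
If $M(n)\ge q$, then $\Lambda(n,m)\le\Lambda(m,m)+n-m=O(\log n)$, and there is nothing to show.

For Assertion 3, define a numbering $\psi$ that has a $(q,q/16)$-block on the indices $q,\dots,2q-1$, for every power of two $q\ge128$. The value of (4) at $\rho=1/16$ exceeds $1/2$. So, for large $q$, a word that succeeds on this block is longer than $q/2$. Choose $c_0$ such that each $\psi_i$ has a $\varphi$-program below $c_0(i+1)$. Given $n$, let $q$ be the largest power of two with $2c_0q\le n$. Then all members of the block occur among $\varphi_0,\dots,\varphi_{n-1}$, and $q>n/(4c_0)$. Hence $c=64c_0$ works.

For Assertion 4, build the block of size $q$ by the scheme of Theorem 6 instead. Use the first $2^q-2$ words and the mistake bound $\max\{M(n)\mid n\le q^2\}$. With $c_0$ and $q$ chosen as before, we have $n<4c_0q\le q^2$ for large $n$, and every successful word has length at least $q-1$. ∎

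In particular, let $S$ interpret its help-word as the program of a predictor, and let $n=2^\ell$. By Assertion 3, a predictor for all total programs of at most $\ell$ bits has length $\Omega(2^\ell)$ or makes $\Omega(2^\ell)$ mistakes. By Assertion 4, a total sequence predictor has length $\Omega(2^\ell)$ as soon as its mistakes are bounded by a fixed recursive function of $\ell$. If finitely many mistakes are all that is required, length $\ell+O(\log\ell)$ suffices [19].

## 4. Conclusions

We have determined the amount of nonconstructivity needed to predict the total members of a pool of programs with a given number of mistakes. For arbitrary order, the number of help-words is a covering number, whose logarithm we evaluated up to $O(\log n)$ (Theorems 2 and 4). For total predictors, and for every nontrivial regret bound, one needs as many help-words as there are possible sets of total programs (Theorem 6 and Corollary 7). For partial predictors in natural order, logarithmic help suffices (Theorem 8).

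The results also show that oracles and help-words order learning problems differently. Learning in the limit needs hardly any help [10], but doing without help requires a high oracle [1]. Prediction with $o(n)$ mistakes in arbitrary order needs almost one bit per program. Yet for predicates a low oracle can replace all of these bits, since there are low PA-complete sets [15]. Conversely, an incomplete high recursively enumerable set is not PA-complete (cf. [21]). It makes $\mathcal R$ learnable in the limit, but it does not save a single help-word in Theorems 2 and 6.

Our dichotomy for oracles concerns pools of predicates. We have not determined the effect of oracles on the first $n$ programs of a fixed numbering, or the effect of PA-complete oracles on programs with arbitrary values.
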